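\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\e}{\mathbf{e}_g}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}_N}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Epi}{E_{f\sim\pi}}
\newcommand{\Erho}{E_{f\sim\rho}}
\newcommand{\Sg}{\|\Sigma_{gen}\|_{\ell_1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

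\title{\bf A short proof of a PAC-Bayesian bound\\ for LTI state-space systems with inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the PAC-Bayesian theorem of Eringis, Leth, Tan, Wisniewski and Petreczky for linear time-invariant (LTI) systems with inputs and unbounded noise. The theorem asserts an inequality between the generalization loss and the empirical loss, together with an estimate of an exponential moment. We show that the inequality follows deterministically from the theorem's restriction on the learning rate. The moment estimate follows from Taylor's formula, a variance bound and a bound on the initial transient. The constants are unchanged, and Gaussianity is relaxed to a fourth-moment condition. Separately, we recover the two auxiliary theorems for bounded noise and extend the rate $O(1/\sqrt N)$ to sub-Gaussian noise.
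\end{abstract}

\section{Introduction}

In system identification, an LTI predictor is fitted to one observed trajectory and is then judged by its steady-state prediction error \cite{Ljung}. PAC-Bayesian bounds \cite{Alquier} compare this error with the error on the training data, whichever algorithm was used for fitting. Eringis et al.\ \cite{Source} obtained such a bound for state-space models with inputs, Gaussian noise and quadratic loss. This paper gives a new proof of their main result, \cite[Theorem 4.1]{Source}.

\smallskip\noindent\textbf{Motivation.}
The original proof expands two moment generating functions into power series. It needs moments of every order, a count of the non-vanishing terms in $r$-fold products of noise variables, and several factorial estimates. These take nineteen lemmas, and it is hard to see from them which hypotheses matter.

\smallskip\noindent\textbf{Contribution.}
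Our proof rests on one observation. In the permitted range of the learning rate $\lambda$, the generalization loss satisfies $\lambda\cL\le 1/18$. This has two consequences.
\begin{itemize}
\item Whenever the stated confidence $1-2\delta$ is positive, the error term already exceeds $\cL$. The PAC-Bayesian inequality therefore holds for every data set.
\item The empirical loss $\hL$ is nonnegative, so $\lambda(\cL-\hL)\le 1/18$ even for unbounded noise. The exponential can then be expanded to second order only. This proves the exponential-moment estimate, which is the substantive part of the theorem.
\end{itemize}
The whole proof is Appendix \ref{app:main}. It takes about a page and quotes no concentration inequality and no lemma of \cite{Source}.

The first consequence also shows that an informative bound needs larger values of $\lambda$. As a supplement, we prove a bound for all $\lambda>0$ under sub-Gaussian noise, and we recover \cite[Theorems 5.1 and 5.2]{Source}.

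\smallskip\noindent\textbf{Related work.}
Three groups of results are relevant.

\noindent\textbf{PAC-Bayesian bounds for state-space models.}
The setting, the constants and the auxiliary loss $V_N$ are taken from \cite{Source} and its precursor \cite{Like}. Our Lemma \ref{l:transient} is a one-sided, first-moment version of the transient estimate in \cite{Source}. Later papers treat bounded signals in nonlinear models \cite{RNN}, and R\'enyi-divergence bounds that depend polynomially on $1/\delta$ \cite{Renyi}. The closest recent work is by Petreczky, Al Ahdab and Leth \cite{PAL}. For sub-Gaussian noise and quadratic loss they obtain a different bound, of order $(\ln N)^{3/2}/\sqrt N$. They truncate both the noise and the loss and apply Rio's inequality for weakly dependent processes. We need none of these steps. On the other hand, their bound is two-sided and also covers Lipschitz losses. We know of no earlier proof of \cite[Theorem 4.1]{Source} other than the original.

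\noindent\textbf{Lower tails of nonnegative variables.}
It is classical that a one-sided bound and a second moment control a one-sided exponential moment; see Bennett \cite{Bennett} and Maurer \cite{Maurer}. Oliveira \cite{Oliveira} and Luo et al.\ \cite{Luo} combine this idea with PAC-Bayesian arguments for independent samples. We apply it to a single dependent trajectory as a whole, and the factor $1/N$ comes from the variance. Variances also drive the bounds of Alquier and Guedj \cite{AG} for dependent data, which use divergences other than Kullback--Leibler.

\noindent\textbf{Sums of dependent variables.}
Sorting the square of a linear process by lags is a standard device in time series; see, for example, \cite{PS}. In the supplement we also use Hoeffding's method of writing a dependent sum as a convex combination of independent sums \cite[Section 5]{Hoeffding}.

\smallskip\noindent\textbf{Paper outline.}
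Sections \ref{s:problem} and \ref{s:pac} fix the setting, and Section \ref{s:main} states the main theorem. Section \ref{s:bounded} contains the supplement, Section \ref{s:example} compares constants in an example, and Section \ref{s:conclusion} concludes. Proofs are in the appendices.

\section{Problem formulation}\label{s:problem}

\subsection*{Notation and terminology}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $x_+=\max\{x,0\}$. Expectation over the data is $\bE$, and $\|\z\|_{L^2}=(\bE\|\z\|^2)^{1/2}$. The output is $\y(t)\in\mathbb R^{n_y}$, the input is $\bu(t)\in\mathbb R^{n_u}$, and $m=n_y+n_u\ge2$. The number of observations is $N\ge1$.

\begin{Assumption}[Data generator]\label{a:gen}
For $t\in\mathbb Z$,
\[
\x(t+1)=A_g\x(t)+K_g\e(t),\qquad
\begin{bmatrix}\y(t)\\ \bu(t)\end{bmatrix}=C_g\x(t)+\e(t).
\]
Here $A_g$ has spectral radius less than one, $\x$ is stationary, and the vectors $\e(t)\in\mathbb R^m$ are i.i.d.\ with mean zero and covariance $Q_e$. We put $\mu=\|Q_e\|$ and $\kappa=\bE\|\e(t)\|^4\in[0,\infty]$.
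\end{Assumption}

The Gaussian generators of \cite{Source} satisfy this assumption. Iterating the state equation gives
\begin{equation}\label{eq:gen}
\begin{bmatrix}\y(t)\\ \bu(t)\end{bmatrix}=\e(t)+\sum_{k\ge1}C_gA_g^{k-1}K_g\e(t-k).
\end{equation}
The predictors are driven by a signal $\w$, which is either $\bu$ or $[\y^T,\bu^T]^T$.

\begin{Assumption}[Hypothesis class]\label{a:class}
The matrices $(\hat A,\hat B,\hat C,\hat D)$ depend continuously on a parameter in a compact set $\Theta\subset\mathbb R^{n_\theta}$. The class $\cF$ consists of those $f=(\hat A,\hat B,\hat C,\hat D)$ for which $\hat A$ has spectral radius less than one. Started from the zero state at time $0$, the predictor $f$ returns
\begin{equation}\label{eq:pred}
\hat\y_f(t\mid0)=\hat D\w(t)+\sum_{k=1}^{t}\hat C\hat A^{k-1}\hat B\w(t-k),
\end{equation}
where $\hat D\w(t)$ depends only on $\bu(t)$.
\end{Assumption}

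Both assumptions are in force throughout. Let $\hat\y_f(t)$ be given by \eqref{eq:pred} with the sum taken over all $k\ge1$. This series converges absolutely in $L^2$, and the error $\z(t)=\y(t)-\hat\y_f(t)$ is stationary. The \emph{empirical loss} and the \emph{generalization loss} are
\[
\hL(f)=\frac1N\sum_{t=0}^{N-1}\|\y(t)-\hat\y_f(t\mid0)\|^2,\qquad \cL(f)=\bE\|\z(t)\|^2 .
\]

\section{PAC-Bayesian framework}\label{s:pac}

Densities on $\cF$ are densities of the parameter, and $\Erho$ is the average under the density $\rho$. Fix a prior $\pi$. Let $\mathcal M_\pi$ be the set of densities that are absolutely continuous with respect to $\pi$, and let $\KL(\rho\|\pi)=\Erho\ln(\rho(f)/\pi(f))\ge0$. All bounds below have the form
\begin{equation}\label{eq:PB}
\forall\rho\in\mathcal M_\pi:\quad
\Erho\cL(f)\le\Erho\hL(f)+\frac1\lambda\Big[\KL(\rho\|\pi)+\ln\frac1\delta+\psi\Big],
\end{equation}
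where $\lambda>0$, $\delta\in(0,1]$, and $\psi$ does not depend on the data. The usual choice of $\psi$ is an upper bound on
\[
\Psi_\pi(\lambda,N)=\ln\Epi\bE\,e^{\lambda(\cL(f)-\hL(f))}.
\]

\begin{Lemma}[Change of measure; see \cite{Alquier}]\label{l:com}
If $\psi\ge\Psi_\pi(\lambda,N)$, then \eqref{eq:PB} holds with probability at least $1-\delta$.
\end{Lemma}

The standard proof is recalled in Appendix \ref{app:bounded}. The proof of the main theorem does not use this lemma.

\section{Main results}\label{s:main}

Substituting \eqref{eq:gen} into the definition of $\z$ and collecting terms gives
\begin{equation}\label{eq:z}
\z(t)=\sum_{k\ge0}\alpha_k\,\e(t-k).
\end{equation}
The $n_y\times m$ matrices $\alpha_k$ form the impulse response of two stable systems in series, so they are absolutely summable. In the notation of \cite{Source}, $\alpha_0=D_e$ and $\alpha_k=C_eA_e^{k-1}K_e$ for $k\ge1$.

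\begin{Definition}[Constants of \cite{Source}]
For each $f$, choose $\hat M>1$ and $\hat\gamma\in[0,1)$, measurably in $f$, such that $\|\hat A^k\|\le\hat M\hat\gamma^k$ for all $k\ge0$. Put $b=\hat M\|\hat B\|\|\hat C\|/(1-\hat\gamma)$ and $a=1+\|\hat D\|+b$. Define\footnote{We take $\Sg$ as in the appendix of \cite{Source}. In its Definition 4.1 the sum is misprinted as starting at $k=0$.}
\begin{align*}
G_e(f)&=\sum_{k\ge0}\|\alpha_k\|, & \bar G_f(f)&=\frac{ab}{\sqrt{1-\hat\gamma}},\\
\Sg&=1+\sum_{k\ge1}\|C_gA_g^{k-1}K_g\|, & \bar G_{gen}&=\mu\Sg^2 .
\end{align*}
\end{Definition}

\begin{Theorem}[{cf.\ \cite[Theorem 4.1]{Source}}]\label{t:main}
Let $\pi$ be a density on $\cF$, let $\delta\in(0,1]$, and let
\begin{equation}\label{eq:lambda}
0<\lambda<\Big(\sup_{f\in\cF}\max\big\{8m\bar G_{gen}\bar G_f(f),\ 6(m+1)n_y\mu G_e(f)^2\big\}\Big)^{-1}.
\end{equation}
Define
\begin{gather*}
C_1(f,\lambda)=\frac{2(m+1)!\,\big(6\lambda n_y\mu G_e(f)^2\big)^2}{1-6(m+1)\lambda n_y\mu G_e(f)^2},\qquad
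C_2(f,\lambda)=\frac{8\,m!\,\lambda\bar G_{gen}\bar G_f(f)}{1-8\lambda m\bar G_{gen}\bar G_f(f)},\\
\widehat\Psi_\pi(\lambda,N)=\frac12\ln\Epi\Big(1+\frac{C_1(f,\lambda)}N\Big)+\frac12\ln\Epi\Big(1+\frac{C_2(f,\lambda)}{\sqrt N}\Big).
\end{gather*}
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:PB} with $\psi=\widehat\Psi_\pi(\lambda,N)$ holds with probability at least $1-2\delta$. If $\delta\le1/2$, it holds for every realization of the data.
\item[(b)] If $\kappa\le4(m+1)!\,\mu^2$, then $\Psi_\pi(\lambda,N)\le\widehat\Psi_\pi(\lambda,N)$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{app:main}. Part (b) and Lemma \ref{l:com} also give the inequality of part (a) by the usual route, with probability at least $1-\delta$.

\begin{Remark}[Relation to the original statement]
Gaussian noise has
\[
\kappa=(\tr Q_e)^2+2\tr(Q_e^2)\le m(m+2)\mu^2\le4(m+1)!\,\mu^2 .
\]
Hence (a) and (b) contain every assertion of \cite[Theorem 4.1]{Source}, with the same constants and the same range of $\lambda$. Remark 4.2 of \cite{Source} extends that theorem to noise satisfying two infinite families of moment conditions. One of them is $\bE\|\e(t)\|^{2r}\le2^r\mu^r(m+r-1)!$. The hypothesis of (b) is its case $r=2$, so this extension is covered too.
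\end{Remark}

\begin{Remark}[The fourth moment]
Part (a) holds for all noise of finite variance. Part (b) needs some control of $\kappa/\mu^2$, and sub-Gaussianity alone does not provide it. To see this, take $n_y=n_u=1$ and $K_g=0$, and let all predictors be zero. Let the noise components be independent, equal to $\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise. Then $\cL=1$, and $\hL=0$ with probability $(1-p)^N$. So $\Psi_\pi\ge\lambda+N\ln(1-p)$, which tends to $\lambda$ as $p\to0$. In contrast, $\widehat\Psi_\pi=O(1/N)$ does not depend on $p$.
\end{Remark}

\section{Bounded and sub-Gaussian cases}\label{s:bounded}

Nothing in this section is needed for Theorem \ref{t:main}. We first recover \cite[Theorem 5.1]{Source}, with confidence $1-\delta$ in place of $1-2\delta$.

\begin{Assumption}\label{a:bounded}
Every component of $\e(t)$ has absolute value at most $c_e>0$. We put $C=c_e\sqrt m$, so that $\|\e(t)\|\le C$.
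\end{Assumption}

\begin{Theorem}\label{t:bounded}
Under Assumption \ref{a:bounded}, for each $\lambda>0$, inequality \eqref{eq:PB} holds with probability at least $1-\delta$ for
\[
\psi=\frac12\ln\Epi\Big(1+\frac1Ne^{8\lambda n_yC^2G_e(f)^2}\Big)
+\frac12\ln\Epi\Big(1+\frac1{\sqrt N}e^{4\lambda C^2\Sg^2\bar G_f(f)}\Big).
\]
\end{Theorem}

The proof is in Appendix \ref{app:bounded}. A faster rate holds under the weaker condition that, for some $C>0$,
\begin{equation}\label{eq:subg}
\bE\exp\big(\|\e(t)\|^2/C^2\big)\le\exp(1).
\end{equation}
Every sub-Gaussian noise satisfies \eqref{eq:subg} for some $C$, and bounded noise satisfies it with the $C$ of Assumption \ref{a:bounded}. As in \cite{Source}, let $G_{e,1}(f)=\|\alpha_0\|+\sum_{k\ge1}k\|\alpha_k\|$.

\begin{Theorem}\label{t:subg}
Assume \eqref{eq:subg} and put $K(f)=C^2G_e(f)G_{e,1}(f)$. For all $f\in\cF$ and all $\lambda>0$,
\[
\ln\bE\,e^{\lambda(\cL(f)-\hL(f))}\le\frac{\lambda K(f)+16\lambda^2K(f)^2}{N}.
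\]
\end{Theorem}

\begin{Corollary}\label{c:alt}
Assume \eqref{eq:subg}. For each $\lambda>0$, inequality \eqref{eq:PB} holds with probability at least $1-2\delta$ for
\[
\psi=\frac12\ln\Epi\exp\Big(\frac{8\lambda^2}{N}\big(G_e(f)+G_{e,1}(f)\big)^2C^2\big(4G_e(f)C+1\big)^2\Big).
\]
\end{Corollary}

Both are proved in Appendix \ref{app:subg}. Theorem 5.2 of \cite{Source} is Corollary \ref{c:alt} for bounded noise, with a further nonnegative term added to $\psi$.

Suppose that $K(f)\le K_*$ on $\cF$. With $\lambda=\sqrt N/K_*$, Theorem \ref{t:subg} and Lemma \ref{l:com} show that, with probability at least $1-\delta$,
\[
\forall\rho\in\mathcal M_\pi:\quad
\Erho\cL(f)\le\Erho\hL(f)+\frac{K_*}{\sqrt N}\Big[\KL(\rho\|\pi)+\ln\frac1\delta+16\Big]+\frac{K_*}N .
\]
For this side of the generalization gap, the logarithmic factor in \cite{PAL} is therefore unnecessary.

\section{Numerical example}\label{s:example}

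The Gaussian example of \cite{Source} has $n_y=n_u=1$ and
\[
Q_e=\begin{bmatrix}0.054&0.018\\0.018&0.248\end{bmatrix},\qquad\text{so that}\quad \mu\approx0.2497,\quad\kappa\approx0.2213 .
\]
The numerator of $C_1$ is about $26.9\,\lambda^2G_e^4$. The corresponding term in our estimate \eqref{eq:mgf} is $4\kappa\lambda^2G_e^4\approx0.89\,\lambda^2G_e^4$.

For $\delta=0.05$, Lemma \ref{l:size} shows that the error term in Theorem \ref{t:main} is at least $18\ln20\approx53.9$ times the largest generalization loss in $\cF$. In \cite{Source} it was left open whether the bound for unbounded noise is vacuous. In this sense it is.

\section{Conclusion}\label{s:conclusion}

The restriction on $\lambda$ in \cite{Source} was introduced to make two power series converge. The same restriction bounds $\lambda(\cL-\hL)$ from above, so the series are not needed. One variance and one first moment give the theorem with its original constants. For sub-Gaussian noise the restriction can be dropped, and the error term then tends to zero at rate $O(1/\sqrt N)$. Both arguments use $\hL\ge0$, and we make no claim about the opposite gap $\hL-\cL$.

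\appendix
\numberwithin{equation}{section}

\section{Proof of the main theorem}\label{app:main}

We fix $f$ and omit it from the notation. Following \cite{Source}, put
\[
V_N=\frac1N\sum_{t=0}^{N-1}\|\z(t)\|^2,\qquad\text{so that}\quad V_N\ge0,\quad\bE V_N=\cL .
\]

\begin{Lemma}\label{l:size}
If $\lambda$ satisfies \eqref{eq:lambda}, then $\lambda\cL\le1/18$.
\end{Lemma}

\begin{proof}
The terms of \eqref{eq:z} are uncorrelated, so $\cL=\sum_k\tr(\alpha_kQ_e\alpha_k^T)\le n_y\mu\sum_k\|\alpha_k\|^2\le n_y\mu G_e^2$. By \eqref{eq:lambda}, $\lambda n_y\mu G_e^2\le1/(6(m+1))\le1/18$.
\end{proof}

\begin{Lemma}\label{l:var}
If $\kappa<\infty$, then $\bE(V_N-\cL)^2\le\kappa G_e^4/N$.
\end{Lemma}

\begin{proof}
Let $\xi_{kl}(t)$ be $\langle\alpha_k\e(t-k),\alpha_l\e(t-l)\rangle$ minus its mean. By Cauchy--Schwarz, $\|\xi_{kl}(t)\|_{L^2}\le\sqrt\kappa\,\|\alpha_k\|\|\alpha_l\|$. Squaring \eqref{eq:z} gives the series
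\[
V_N-\cL=\sum_{k,l\ge0}\ \frac1N\sum_{t=0}^{N-1}\xi_{kl}(t),
\]
which converges absolutely in $L^2$. Fix $k$ and $l$. The latest noise vector in $\xi_{kl}(t)$ is $\e(t-\min\{k,l\})$, and it occurs in no $\xi_{kl}(t')$ with $t'<t$. Integrating $\xi_{kl}(t)$ over this vector gives zero, by centering if $k=l$ and by linearity if $k\ne l$. Hence the $N$ terms of the inner sum are orthogonal, and their average has $L^2$ norm at most $\sqrt{\kappa/N}\,\|\alpha_k\|\|\alpha_l\|$. The triangle inequality over $k,l$ gives $\|V_N-\cL\|_{L^2}\le\sqrt{\kappa/N}\,G_e^2$.
\end{proof}

\begin{Lemma}\label{l:transient}
$\bE(V_N-\hL)_+\le2m\bar G_{gen}\bar G_f/\sqrt N$.
\end{Lemma}

\begin{proof}
We have $\y(t)-\hat\y_f(t\mid0)=\z(t)+\bd(t)$, where $\bd(t)=\sum_{k>t}\hat C\hat A^{k-1}\hat B\w(t-k)$. Since $\|z\|^2-\|z+d\|^2\le2\|z\|\|d\|$ for all vectors $z,d$,
\begin{equation}\label{eq:transient}
(V_N-\hL)_+\le\frac2N\sum_{t=0}^{N-1}\|\z(t)\|\,\|\bd(t)\| .
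\end{equation}
By \eqref{eq:gen} and $\bE\|\e(t)\|^2\le m\mu$, both $\y(t)$ and $\w(t)$ have $L^2$ norm at most $\sigma=(m\bar G_{gen})^{1/2}$. Summing geometric series gives $\|\z(t)\|_{L^2}\le a\sigma$ and $\|\bd(t)\|_{L^2}\le b\hat\gamma^t\sigma$. By Cauchy--Schwarz, the right side of \eqref{eq:transient} has mean at most $2ab\sigma^2N^{-1}\sum_{t=0}^{N-1}\hat\gamma^t$. The claim follows from
\[
\sum_{t=0}^{N-1}\hat\gamma^t\le\min\Big\{N,\frac1{1-\hat\gamma}\Big\}\le\sqrt{\frac N{1-\hat\gamma}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By \eqref{eq:lambda}, the denominators of $C_1$ and $C_2$ lie in $(0,1]$. So each $C_i$ is at least its numerator, and $\widehat\Psi_\pi\ge0$.

(a) For $\delta>1/2$ there is nothing to prove. For $\delta\le1/2$ and any $\rho$, Lemma \ref{l:size} gives
\[
\Erho\cL(f)\le\frac1{18\lambda}<\frac{\ln2}\lambda\le\frac1\lambda\ln\frac1\delta .
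\]
All other terms on the right of \eqref{eq:PB} are nonnegative.

(b) Let $\phi(x)=e^{2\lambda(\cL-x)}$. On $[0,\infty)$, Lemma \ref{l:size} gives $\phi\le e^{1/9}<2$, and hence $-4\lambda\le\phi'\le0$ and $\phi''\le8\lambda^2$. The points $\hL$, $V_N$ and $\cL$ all lie in this interval. The mean value theorem, followed by Taylor's formula at $\cL$, gives
\begin{align*}
\phi(\hL)&\le\phi(V_N)+4\lambda(V_N-\hL)_+\\
&\le1-2\lambda(V_N-\cL)+4\lambda^2(V_N-\cL)^2+4\lambda(V_N-\hL)_+ .
\end{align*}
Take expectations. The linear term vanishes, and Lemmas \ref{l:var} and \ref{l:transient} give
\begin{equation}\label{eq:mgf}
\bE\,e^{2\lambda(\cL-\hL)}\le1+\frac{4\kappa\lambda^2G_e^4}N+\frac{8m\lambda\bar G_{gen}\bar G_f}{\sqrt N}\le1+\frac{C_1}N+\frac{C_2}{\sqrt N}.
\end{equation}
The last step uses $4\kappa\le72(m+1)!\,n_y^2\mu^2$ and $m\le m!$. Finally, by Cauchy--Schwarz,
\[
e^{2\Psi_\pi}\le\Epi\bE\,e^{2\lambda(\cL-\hL)}
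\le\Big(1+\frac{\Epi C_1}N\Big)\Big(1+\frac{\Epi C_2}{\sqrt N}\Big)=e^{2\widehat\Psi_\pi}.\qedhere
\]
\end{proof}

\section{Bounded noise}\label{app:bounded}

\begin{proof}[Proof of Lemma \ref{l:com}]
We may assume $\psi<\infty$. Let $Z=\Epi e^{\lambda(\cL-\hL)}$. By Markov's inequality, $\ln Z\le\psi+\ln(1/\delta)$ with probability at least $1-\delta$. For fixed data, $\hL$ is bounded on $\cF$, by continuity and compactness of $\Theta$. For every $\rho\in\mathcal M_\pi$ of finite divergence, Jensen's inequality gives
\[
\lambda\Erho(\cL-\hL)-\KL(\rho\|\pi)=\Erho\ln\Big(\frac\pi\rho\,e^{\lambda(\cL-\hL)}\Big)\le\ln Z .
\]
For infinite divergence, \eqref{eq:PB} is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bounded}]
Here $\cL\le C^2G_e^2$ and $\kappa\le C^4$. Put $x=2\lambda C^2G_e^2$. The function $\phi$ above satisfies $\phi''\le4\lambda^2e^x$ on $[0,\infty)$. Taylor's formula and Lemma \ref{l:var} give
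\[
\bE\,e^{2\lambda(\cL-V_N)}\le1+\frac{x^2e^x}{2N}\le1+\frac{e^{2x}}N\le1+\frac1Ne^{8\lambda n_yC^2G_e^2}.
\]
Next, repeat the proof of Lemma \ref{l:transient} with essential suprema in place of $L^2$ norms and with $\sigma=C\Sg$. It gives $2\lambda(V_N-\hL)\le x'/\sqrt N$ almost surely, where $x'=4\lambda C^2\Sg^2\bar G_f$. By convexity of the exponential,
\[
e^{2\lambda(V_N-\hL)}\le e^{x'/\sqrt N}\le1+e^{x'}/\sqrt N .
\]
Cauchy--Schwarz, applied jointly over $f\sim\pi$ and the data, now gives $\Psi_\pi\le\psi$. Apply Lemma \ref{l:com}.
\end{proof}

\section{Sub-Gaussian noise}\label{app:subg}

We use two textbook estimates (cf.\ \cite[Chapter 2]{Vershynin}), proved here to fix the constants.

\begin{Lemma}\label{l:mgf}
\textup{(i)} If $\bE e^{|X|}\le\exp(1)$ and $|\theta|\le1$, then $\bE e^{\theta(X-\bE X)}\le e^{2\theta^2}$.

\textup{(ii)} Under \eqref{eq:subg}, $\bE e^{\langle q,\e(t)\rangle}\le e^{C^2\|q\|^2}$ for all $q\in\mathbb R^m$.
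\end{Lemma}

\begin{proof}
(i) We have $e^{\theta X}\le1+\theta X+\theta^2(e^{|X|}-1)$. Hence $\bE e^{\theta X}\le1+\theta\bE X+2\theta^2\le e^{\theta\bE X+2\theta^2}$.

(ii) Put $c=C\|q\|$ and $Y=\|\e(t)\|^2/C^2$. By Jensen's inequality, $\bE e^{rY}\le e^r$ for $0\le r\le1$. If $c\le1$, the inequality $e^x\le x+e^{x^2}$ bounds the expectation by $\bE e^{c^2Y}\le e^{c^2}$. If $c>1$, the inequality $\langle q,\e(t)\rangle\le(c^2+Y)/2$ bounds it by $e^{(c^2+1)/2}\le e^{c^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:subg}]
Put $s=\lambda/N$ and $R=C^2G_e^2\le K$. Jensen's inequality gives $\bE\|\e(t)\|^2\le C^2$, so $\cL\le R$. If $sR>1/8$, then $\lambda(\cL-\hL)\le\lambda R\le8\lambda^2R^2/N$ and we are done. Assume from now on that $sR\le1/8$.

With $\bd$ as in Lemma \ref{l:transient}, write $\y(t)-\hat\y_f(t\mid0)=\bp(t)+\bh(t)$, where
\[
\bp(t)=\sum_{k=0}^t\alpha_k\e(t-k),\qquad \bh(t)=\bd(t)+\sum_{k>t}\alpha_k\e(t-k).
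\]
The process $\bh$ depends only on the noise at negative times. With sums over $0\le t<N$, put
\[
U=\sum_t\|\bp(t)\|^2,\qquad J=\sum_t\langle\bp(t),\bh(t)\rangle,\qquad H=\sum_t\|\bh(t)\|^2 .
\]
Then $N\hL=U+2J+H$, and
\[
N\cL-\bE U=\sum_t\sum_{k>t}\bE\|\alpha_k\e(0)\|^2\le C^2\sum_kk\|\alpha_k\|^2\le K .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:split}
\bE\,e^{\lambda(\cL-\hL)}\le e^{sK}\big(\bE\,e^{-4sJ-2sH}\big)^{1/2}\big(\bE\,e^{-2s(U-\bE U)}\big)^{1/2}.
\end{equation}

\emph{First expectation.} We have $J=\sum_{j=0}^{N-1}\langle q_j,\e(j)\rangle$ with $q_j=\sum_{k=0}^{N-1-j}\alpha_k^T\bh(j+k)$. The triangle inequality in $\ell_2$ gives $\sum_j\|q_j\|^2\le G_e^2H$. Condition on the noise at negative times, which fixes $H$ and the $q_j$. By Lemma \ref{l:mgf}(ii), the conditional mean of $e^{-4sJ}$ is at most $e^{16s^2RH}\le e^{2sH}$. So the first expectation is at most $1$.

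\emph{Second expectation.} With $\xi_{kl}$ as in Lemma \ref{l:var},
\[
U-\bE U=\sum_{k,l}\ \sum_{t=\max\{k,l\}}^{N-1}\xi_{kl}(t).
\]
Here empty sums are zero, and we keep only the pairs with $\alpha_k,\alpha_l\ne0$. Distinct terms of an inner sum share a noise vector only if their times differ by $|k-l|$. Split each inner sum in two according to the parity of $\lfloor t/|k-l|\rfloor$, or arbitrarily if $k=l$. Each part then has independent terms. Divide the two parts by $C^2\|\alpha_k\|\|\alpha_l\|$ and call the results $T_{kl0}$ and $T_{kl1}$. Then
\[
U-\bE U=\sum_{k,l}\sum_{i=0}^1\frac{\|\alpha_k\|\|\alpha_l\|}{2G_e^2}\cdot2R\,T_{kli},
\]
and the weights sum to one. Each $T_{kli}$ is a sum of at most $N$ independent terms $X-\bE X$ with
\[
|X|\le\frac{\|\e(t-k)\|^2+\|\e(t-l)\|^2}{2C^2}.
\]
By convexity and \eqref{eq:subg}, $\bE e^{|X|}\le\exp(1)$. Jensen's inequality and Lemma \ref{l:mgf}(i) with $\theta=-4sR$ give
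\[
\bE\,e^{-2s(U-\bE U)}\le\sup_{k,l,i}\bE\,e^{-4sRT_{kli}}\le e^{32Ns^2R^2}.
\]
Thus \eqref{eq:split} is at most $\exp(sK+16Ns^2R^2)$. Since $R\le K$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:alt}]
We may assume $\delta\le1/2$. We have $\lambda K/N\le\ln2+\lambda^2K^2/N$. Theorem \ref{t:subg} and Cauchy--Schwarz therefore give
\[
\Psi_\pi\le\ln2+\ln\Epi e^{17\lambda^2K^2/N}\le\ln2+\frac12\ln\Epi e^{34\lambda^2K^2/N}\le\ln2+\psi .
\]
The last step uses $8(G_e+G_{e,1})^2C^2(4G_eC+1)^2\ge128K^2$. Apply Lemma \ref{l:com} with $2\delta$ in place of $\delta$ and $\psi+\ln2$ in place of $\psi$.
\end{proof}

\end{document}
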